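\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\def\calA{\mathcal A}
\def\calC{\mathcal C}
\def\calM{\mathcal M}
\def\calN{\mathcal N}
\def\calW{\mathcal W}
\def\kc{\kappa_c}
\def\nwof{\trianglelefteq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Alg}{Alg}
\DeclareMathOperator{\nw}{nw}
\DeclareMathOperator{\se}{se}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

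\title[Minimal completions and specified submatrices]{When do the specified submatrices control a minimal Hermitian completion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The largest norm of a fully specified submatrix of a partial Hermitian matrix is a lower bound for the norm of its minimal completions. We study the patterns for which this bound is correct up to a factor independent of the size. We prove that the factor is at most $3/2$ for every series-parallel pattern, and that any number of series and parallel sums of arbitrary patterns increases it by at most one. We then give a complete answer for the patterns of width two, and for all the patterns built from them by series sums, parallel sums and joins. For block entries, the factor is bounded above and below by powers of the depth of the largest binary tree contained in the pattern; for scalar entries too, it is bounded exactly when this depth is. This covers cographs and complements of interval graphs, and it classifies the hyperreflexive CSL algebras of width two. The lower bounds come from a principle valid for every pattern: a distance estimate forces the existence of completions whose columns are also small. With it we show that, when there is no large free rectangle, the factor for block entries is bounded if and only if the free positions have bounded density.
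\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A_0$ be a Hermitian matrix and let $\calW$ be the real space of Hermitian matrices supported on a symmetric set of free positions. Then $\dist(A_0,\calW)$ is the least spectral norm of a completion of the specified entries of $A_0$. Bottazzi and Varela \cite{BV} characterize the completions that attain it through the moments of their extreme eigenspaces. They deduce that the complete bipartite graphs are the only connected graphs whose adjacency matrix is already minimal. Their criteria test a given completion. We ask when the minimal norm can be read from the data. There is an evident bound
\begin{equation}\label{eq:evident}
\dist(A_0,\calW)\geq\beta(A_0),
\end{equation}
where $\beta(A_0)$ is the largest norm of a fully specified submatrix. For an adjacency matrix, $\beta$ is the maximum of $\sqrt{mk}$ over the subgraphs $K_{m,k}$. The \emph{distance constant} $\kappa$ of a pattern is the largest ratio between the two sides of \eqref{eq:evident}, and $\kc$ is the same quantity for block entries. It is convenient to define both for rectangular patterns and arbitrary data, which changes them by a factor of at most two (Section \ref{sec:setting}).

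When the free positions form a staircase, $\kc=1$ by the theorems of Arveson \cite{arveson} and Parrott \cite{parrott}. Davidson and Power \cite{DP} showed that $\kappa$ can be arbitrarily large; see also \cite{larson}. Equality in \eqref{eq:evident} was studied by Johnson and Rodman \cite{JR} and by Davidson and Levene \cite{DL}, who described the masa bimodules with constant one. Eleftherakis, Levene and Todorov \cite{ELT} obtained finite constants for Boolean combinations of direct sums of rectangles, and for the union or intersection of such a set with a staircase. Their bounds grow with the number of operations. Further permanence results appear in \cite{elef}. In the opposite direction, Nehari's theorem has recently been shown to fail on the bidisc \cite{MLZ}, a completion problem whose specified positions are the intersection of two staircases.

Our purpose is to find conditions that are both necessary and sufficient for a bounded constant. A pattern has \emph{width two} if its free positions are the intersection of two staircases. Two patterns can be placed on the diagonal of a $2\times2$ block pattern in which each off-diagonal block is entirely free or entirely specified. We speak of a \emph{parallel sum}, a \emph{series sum} or a \emph{join} according as none, one or both of these blocks are specified. Finally, the \emph{tree pattern} $B_h$ has as rows the binary words of length $h$ and as columns those of length at most $h$, and $(w,v)$ is free when $v$ is a prefix of $w$. We prove the following.

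\begin{itemize}
\item \emph{Series and parallel sums accumulate no loss} (Theorem \ref{thm:series}). A pattern built from $P_1,\dots,P_m$ by these two operations has $\kc\leq1+\max_k\kc(P_k)$, whatever the value of $m$. If the $P_k$ are fully specified, then $\kc\leq3/2$.
\item \emph{Completions with small columns} (Theorem \ref{thm:columns}). For every pattern, each partial matrix has a completion of norm at most $2\kc\beta$ in which every column is at most $2\kc$ times as long as its specified part. This gives a combinatorial lower bound for $\kc$ (Proposition \ref{prop:cycles}).
\item \emph{Trees are the only obstruction} (Theorem \ref{thm:main}, our main result). Let $P$ be built from patterns of width two by the three operations, and let $\tau$ be the largest $h$ for which $P$ contains $B_h$ or its transpose. Then
\[
\tfrac16(\tau+1)^{1/4}\leq\kc(P)\leq73(\tau+1)^2.
\]
On a family of such patterns, $\kappa$, $\kc$ and $\tau$ are either all bounded or all unbounded.
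\item \emph{Patterns without large free rectangles} (Theorem \ref{thm:sparse}). For these, $\kc$ is bounded above and below by powers of the density of the free positions. If it is bounded, the completion by zeros is optimal up to a constant.
\item \emph{Graphs and operator algebras} (Corollaries \ref{cor:graphs} and \ref{cor:csl}). We answer the question for cographs and for complements of interval graphs, and we determine which algebras of a commutative subspace lattice (CSL) of width two are hyperreflexive.
\end{itemize}

Several ingredients are borrowed. Averaging over random rectangles is the classical proof of the distance estimate for the diagonal; compare \cite{DL,ELT}. The case of Theorem \ref{thm:series} in which the series sums only add rows is a matrix form of the duality between $H^1$ and $BMO$ for noncommutative martingales \cite{PX}, and we use the monotonicity of the square root as is done there. Theorem \ref{thm:columns} is in the spirit of Pisier's simultaneous approximation by triangular matrices in Schatten norms \cite{pisier}, and its proof uses an estimate from \cite{HT}. Splitting a point set that avoids a sum of two patterns is a known device for permutations \cite{CJS}, and decompositions into layers are used for geometric bipartite graphs in \cite{HZ}. An analogue of Theorem \ref{thm:sparse} for the norm of a Schur multiplier without $4$-cycles is proved in \cite{BHT}.

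We do not classify all patterns, and we do not claim that the exponents are sharp. For block entries, intersections of four staircases present obstructions other than trees (Example \ref{ex:lines}). We leave open the case of three.

Section \ref{sec:setting} fixes the notation and contains the averaging lemmas. Series and parallel sums are treated in Section \ref{sec:series}, and lower bounds in Section \ref{sec:columns}. The characterizations are proved in Section \ref{sec:characterization} and applied in Section \ref{sec:examples}.

\section{Patterns and distance constants}\label{sec:setting}

A \emph{pattern} $P$ consists of finite sets $R$ and $C$ of rows and columns, possibly empty, and a set $F\subseteq R\times C$ of \emph{free} positions. The other positions are \emph{specified}. Subsets $I\subseteq R$ and $J\subseteq C$ determine a \emph{subpattern}, and the rectangle $I\times J$ is specified if it does not meet $F$.

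A \emph{block matrix} on $P$ is obtained by assigning a finite dimensional Hilbert space to each row and each column, and an operator $T_{ij}$ to each position. A \emph{completion} of $T$ is a block matrix that agrees with $T$ at the specified positions. The one that vanishes on $F$ is denoted by $T_0$. Put
\[
d(T)=\min\{\|Z\|:\ Z\text{ is a completion of }T\},\qquad
\beta(T)=\max\{\|T[I,J]\|:\ I\times J\text{ is specified}\}.
\]
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms. By duality,
\begin{equation}\label{eq:duality}
d(T)=\max\{|\tr(T^*X)|:\ X\text{ vanishes on }F,\ \|X\|_1\leq1\}.
\end{equation}

\begin{definition}
The constant $\kc(P)$ is the least $k\geq1$ such that $d(T)\leq k\beta(T)$ for all block matrices on $P$. The constant $\kappa(P)$ is defined in the same way with scalar entries.
\end{definition}

Both are invariant under transposition. Extending matrices by zero shows that they do not increase on passing to a subpattern.

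\begin{remark}\label{rem:hermitian}
Suppose that $R=C$ and $F$ is symmetric. If $T$ is Hermitian, the real part of a completion is a completion, so $d(T)=\dist(T,\calW)$. If $T$ is arbitrary, we may pad its blocks with zeros to a common square size, and then $\beta(\operatorname{Re}T)$ and $\beta(\operatorname{Im}T)$ are at most $\beta(T)$. Hence the best constant for Hermitian data lies between $\kappa/2$ and $\kappa$, and likewise for $\kc$.
\end{remark}

A pattern is a \emph{staircase} if $F=\{(i,j):a(i)<b(j)\}$ for some real functions $a$ and $b$. Arveson's distance formula \cite{arveson} states that $\kc=1$ for every staircase.

\begin{lemma}\label{lem:average}
Let $\Lambda$ be a set of positions and let $I\subseteq R$, $J\subseteq C$ be random sets such that
\[
p_i=\Pr(i\in I)\geq\theta>0,\qquad q_j=\Pr(j\in J)\geq\theta'>0,\qquad
\Pr(i\in I,\ j\in J)=p_iq_j1_\Lambda(i,j).
\]
Suppose that the subpattern $I\times J$ is always a staircase. Then for every $T$ there is a matrix $Z$, supported on $\Lambda$ and equal to $T$ at the specified positions of $\Lambda$, with $\|Z\|\leq\beta(T)/\sqrt{\theta\theta'}$.
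\end{lemma}

\begin{proof}
Let $Z^{I,J}$ be a completion of $T[I,J]$ of norm at most $\beta(T)$, extended by zero, and put $Z_{ij}=\mathbb E\,Z^{I,J}_{ij}/(p_iq_j)$. Only the norm needs checking. By the Cauchy--Schwarz inequality,
\[
|\langle Zy,x\rangle|\leq\beta(T)\Big(\mathbb E\sum_{i\in I}\frac{\|x_i\|^2}{p_i^2}\Big)^{1/2}\Big(\mathbb E\sum_{j\in J}\frac{\|y_j\|^2}{q_j^2}\Big)^{1/2}\leq\frac{\beta(T)}{\sqrt{\theta\theta'}}\|x\|\,\|y\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:blocks}
Suppose that every free position lies in one of the subpatterns $P_1,\dots,P_m$, no two of which share a row or a column. If $T'$ is obtained from $T$ by setting these blocks equal to zero, then $\|T'\|\leq2\beta(T)$. In particular, $\kc(P)\leq2+\max_k\kc(P_k)$.
\end{lemma}

\begin{proof}
For each $k$ independently, delete either the rows or the columns of $P_k$, with equal probabilities. What remains is a specified rectangle, and Lemma \ref{lem:average} applies with $\theta=\theta'=1/2$. For the last assertion, add to $T'$ the direct sum of minimal completions of the blocks.
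\end{proof}

\begin{lemma}\label{lem:layers}
Assign an integer level $\ell$ to each row and column of $P$, and let $P_m$ be the subpattern of level $m$. Suppose that
\begin{enumerate}[(i)]
\item if $|m-m'|=1$, the rows of level $m$ and the columns of level $m'$ form a staircase;
\item some staircase agrees with $P$ at all the positions $(i,j)$ with $|\ell(i)-\ell(j)|\geq2$.
\end{enumerate}
Then $\kc(P)\leq6+\max_m\kc(P_m)$.
\end{lemma}

\begin{proof}
The positions with $\ell(i)=\ell(j)$ form a direct sum of the $P_m$, so this part of $T$ can be completed with norm at most $\max_m\kc(P_m)\beta(T)$. Those with $\ell(i)-\ell(j)=1$ form a direct sum of staircases and contribute $\beta(T)$, and so do those with $\ell(i)-\ell(j)=-1$.

For the rest, select each level independently with probability $1/4$. Let $J$ be the set of columns of selected level, and $I$ the set of rows $i$ for which none of $\ell(i)-1,\ell(i),\ell(i)+1$ is selected. Lemma \ref{lem:average} applies with $\theta\theta'=27/256$, and gives a contribution of at most $4\beta(T)$.
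\end{proof}

\section{Series and parallel sums}\label{sec:series}

We call a pattern \emph{series-parallel} if it is built by series and parallel sums from fully specified patterns. Among the latter are those that have only rows or only columns, so adding fully specified rows, or fully specified columns, is a series sum.

The estimates in this section concern the matrices $X$ of \eqref{eq:duality}. We decompose them into rank one matrices while keeping track of the Gram matrix of the factors. Fix the block sizes. A vector $u\oplus v$, with $u$ indexed by $R$ and $v$ by $C$, is \emph{admissible} if $\operatorname{supp}u\times\operatorname{supp}v$ is specified. Let $\calC(P)$ be the cone of finite sums of matrices $gg^*$ with $g$ admissible. It contains every positive matrix of the form $A\oplus B$, with $A$ indexed by $R$ and $B$ by $C$. For $X$ vanishing on $F$, put
\[
G(X)=\begin{pmatrix}|X^*|&X\\X^*&|X|\end{pmatrix}\geq0 .
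\]

\begin{definition}
The pattern $P$ has \emph{excess} $\eta$ if, for all block sizes and every $X$ vanishing on $F$, there is a positive $D=A\oplus B$ such that $G(X)+D\in\calC(P)$ and $\tr D\leq\eta\|X\|_1$.
\end{definition}

\begin{lemma}\label{lem:excess}
If $P$ has excess $\eta$, then $\kc(P)\leq1+\eta/2$. Every pattern $P$ has excess $2\kc(P)$, and a fully specified pattern has excess $0$.
\end{lemma}

\begin{proof}
Write $G(X)+D=\sum_kg_kg_k^*$ with $g_k=u_k\oplus v_k$ admissible. Then $X=\sum_ku_kv_k^*$, and
\[
|\tr(T^*X)|\leq\beta(T)\sum_k\|u_k\|\,\|v_k\|\leq\tfrac12\beta(T)\tr(G(X)+D)\leq(1+\eta/2)\beta(T)\|X\|_1 .
\]
The first assertion follows from \eqref{eq:duality}.

Next, $\beta$ is the support function of the compact set of matrices $uv^*$ with $u\oplus v$ admissible and $\|u\|,\|v\|\leq1$. By \eqref{eq:duality} and separation, $X$ lies in $\kc(P)\|X\|_1$ times the convex hull of this set. Thus $X=\sum_ku_kv_k^*$ with $u_k\oplus v_k$ admissible, $\|u_k\|=\|v_k\|$ and $\sum_k\|u_k\|^2\leq\kc(P)\|X\|_1$. Take $D=(\sum_ku_ku_k^*)\oplus(\sum_kv_kv_k^*)$. Then
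\[
G(X)+D=\sum_k(u_k\oplus v_k)(u_k\oplus v_k)^*+\big(|X^*|\oplus|X|\big)\in\calC(P).
\]
Finally, in a fully specified pattern every vector is admissible.
\end{proof}

\begin{proposition}\label{prop:series}
If $P_1$ and $P_2$ have excess $\eta\geq1$, then so do their series and parallel sums.
\end{proposition}

\begin{proof}
For a parallel sum, $X=X_1\oplus X_2$ and we treat the two blocks separately. Let $P$ be a series sum, with $R_1\times C_2$ specified and $R_2\times C_1$ free, so that
\[
X=\begin{pmatrix}X_1&Y\\0&X_2\end{pmatrix}.
\]
Let $D_1$ and $D_2$ be given by the hypothesis for $X_1$ and $X_2$. Matrices indexed by a subset of $R\sqcup C$ will be extended by zero.

The singular value decomposition gives $X=U^*V$ with $U^*U=|X^*|$, $V^*V=|X|$ and $UU^*=VV^*=\Sigma$, where $\tr\Sigma=\|X\|_1$. Write $U=(U_1\ U_2)$ and $V=(V_1\ V_2)$, and let $\Pi$ be the projection onto the range of $V_1$. Since $U_2^*V_1=0$, we have $\Pi U_2=0$ and $\Pi^\perp V_1=0$. Then $G(X)=G'+G''$, where
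\[
G'=(U\ V)^*\Pi(U\ V)\ \text{ vanishes on }R_2,\qquad G''=(U\ V)^*\Pi^\perp(U\ V)\ \text{ vanishes on }C_1.
\]
The compressions of $G'$ to $R_1\sqcup C_1$ and of $G''$ to $R_2\sqcup C_2$ are the positive matrices
\begin{equation}\label{eq:compressions}
\begin{pmatrix}A_k&X_k\\X_k^*&B_k\end{pmatrix},\qquad k=1,2,
\end{equation}
with $A_1=U_1^*\Pi U_1$, $B_1=V_1^*V_1$, $A_2=U_2^*U_2$ and $B_2=V_2^*\Pi^\perp V_2$.

Now $B_1$ is the compression of $|X|$ to $C_1$. Its square is therefore dominated by the compression of $X^*X$, which is $X_1^*X_1$. As the square root is operator monotone, $E_1=|X_1|-B_1\geq0$. In the same way, $E_2=|X_2^*|-A_2\geq0$.

We claim that $\Gamma=G'+E_1+D_1$ belongs to $\calC(P)$. Replacing $B_1$ by $|X_1|$ in \eqref{eq:compressions} preserves positivity, and taking the Schur complement gives $A_1\geq|X_1^*|$. So the compression of $\Gamma$ to $R_1\sqcup C_1$ is
\[
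\Gamma_0=G(X_1)+D_1+(A_1-|X_1^*|)\in\calC(P_1).
\]
Write $\Gamma_0=\sum_kg_kg_k^*$ with $g_k$ admissible for $P_1$. Since $\Gamma$ is positive and vanishes on $R_2$, with respect to $(R_1\sqcup C_1)\sqcup C_2$ it has the form
\[
\Gamma=\begin{pmatrix}\Gamma_0&\Gamma_0L\\L^*\Gamma_0&L^*\Gamma_0L+S\end{pmatrix}=\sum_k(g_k\oplus L^*g_k)(g_k\oplus L^*g_k)^*+S
\]
for some matrix $L$ and some $S\geq0$ indexed by $C_2$. The vectors $g_k\oplus L^*g_k$ are admissible because $R_1\times C_2$ is specified. This proves the claim.

Exchanging the roles of rows and columns gives $G''+E_2+D_2\in\calC(P)$. Hence $G(X)+D\in\calC(P)$ for $D=D_1+D_2+E_1+E_2$.

It remains to bound the trace. Positivity of \eqref{eq:compressions} gives $2\|X_k\|_1\leq\tr A_k+\tr B_k$, so
\[
\tr E_1\leq\tr A_1-\|X_1\|_1,\qquad\tr E_2\leq\tr B_2-\|X_2\|_1 .
\]
Moreover, $\tr A_1=\tr(\Pi\Sigma)$ because $\Pi U_2=0$, and $\tr B_2=\tr(\Pi^\perp\Sigma)$ because $\Pi^\perp V_1=0$. Therefore
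\[
0\leq\tr E_1+\tr E_2\leq\|X\|_1-\|X_1\|_1-\|X_2\|_1 .
\]
Since $\eta\geq1$, adding $\tr D_k\leq\eta\|X_k\|_1$ yields $\tr D\leq\eta\|X\|_1$.
\end{proof}

\begin{theorem}\label{thm:series}
If $P$ is built from $P_1,\dots,P_m$ by series and parallel sums, then
\[
\kc(P)\leq1+\max_k\kc(P_k).
\]
If $P$ is series-parallel, then $\kc(P)\leq3/2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:excess} and Proposition \ref{prop:series}, $P$ has excess $2\max_k\kc(P_k)$ in the first case and excess $1$ in the second. Apply Lemma \ref{lem:excess} again.
\end{proof}

\section{Completions with small columns}\label{sec:columns}

We use the following result of Haagerup and Thorbj\o rnsen \cite[Theorem 4.5]{HT}. Let $a_1,\dots,a_r$ be fixed rectangular matrices of the same size with $\|\sum a_k^*a_k\|\leq1$ and $\|\sum a_ka_k^*\|\leq1$. Let $Y_1,\dots,Y_r$ be $N\times N$ matrices whose entries are independent centered complex Gaussian variables of variance $1/N$. Then, almost surely,
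\begin{equation}\label{eq:HT}
\limsup_{N\to\infty}\Big\|\sum_ka_k\otimes Y_k\Big\|\leq2 .
\end{equation}

\begin{theorem}\label{thm:columns}
Every scalar matrix $T$ on a pattern $P$ has a completion $\widetilde T$ such that
\[
\|\widetilde T\|\leq2\kc(P)\,\beta(T)\qquad\text{and}\qquad\|\widetilde Te_j\|\leq2\kc(P)\,\|T_0e_j\|\quad\text{for every column }j.
\]
\end{theorem}

\begin{proof}
We may assume that $T=T_0$ and $\beta(T)=1$. Fix an integer $M\geq1$ and put $m_j=\lfloor M\|Te_j\|^2\rfloor+1$. Let $G_j$, $j\in C$, be independent matrices of size $MN\times m_jN$ with independent centered complex Gaussian entries of variance $1/(m_jN)$. Consider the block matrix $\mathbf T=(T_{ij}G_j)$ on $P$.

Let $S=T[I,J]$ for a specified rectangle. Cutting the $G_j$ into $N\times N$ blocks gives
\[
\mathbf T[I,J]=\sum_{j\in J}\sum_{s=1}^M\sum_{r=1}^{m_j}a_{jsr}\otimes Y_{jsr},\qquad a_{jsr}=m_j^{-1/2}(Se_j\otimes e_s)\,e_{j,r}^*,
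\]
where the $e_{j,r}$ are orthonormal and the $Y_{jsr}$ are as in \eqref{eq:HT}. Here $\sum a_{jsr}a_{jsr}^*=SS^*\otimes1$, while $\sum a_{jsr}^*a_{jsr}$ is diagonal with entries $M\|Se_j\|^2/m_j$. Both have norm at most one. There are finitely many rectangles, and $\|G_j\|_2^2/(MN)\to1$ in probability. So, given $\varepsilon>0$, we can fix $N$ and the $G_j$ with
\[
\beta(\mathbf T)\leq2(1+\varepsilon),\qquad\|G_j\|_2\geq\sqrt{MN}/(1+\varepsilon).
\]

Let $Z$ be a completion of $\mathbf T$ with $\|Z\|\leq2(1+\varepsilon)\kc(P)$, and define
\[
\widetilde T_{ij}=\tr(Z_{ij}G_j^*)/\|G_j\|_2^2 .
\]
This is a completion of $T$. The $j$-th block column of $Z$ has rank at most $m_jN$, so
\[
\|\widetilde Te_j\|^2\leq\frac{\sum_i\|Z_{ij}\|_2^2}{\|G_j\|_2^2}\leq(1+\varepsilon)^2\|Z\|^2\frac{m_j}M\leq(1+\varepsilon)^2\|Z\|^2\Big(\|Te_j\|^2+\frac1M\Big).
\]
For unit vectors $x$ and $y$, form the block columns $\mathbf x=(x_i1_{MN})_i$ and $\mathbf y=(y_jG_j^*/\|G_j\|_2^2)_j$. Then
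\[
|\langle\widetilde Ty,x\rangle|=|\tr(\mathbf x^*Z\mathbf y)|\leq\|\mathbf x\|_2\|Z\|\,\|\mathbf y\|_2\leq(1+\varepsilon)\|Z\|.
\]
Any limit point of these completions, as $\varepsilon\to0$ and $M\to\infty$, has the required properties.
\end{proof}

For a column $j$, let $F_j=\{i:(i,j)\in F\}$ and $s_j=|F_j|$. Columns with $s_j=0$ are omitted from the sums below.

\begin{proposition}\label{prop:cycles}
Every pattern $P$ with $n$ rows satisfies
\[
|F|^2\leq324\,\kc(P)^4\,n\,Q,\qquad\text{where}\quad Q=\sum_{j,k\in C}\frac{|F_j\cap F_k|^2}{\max(s_j,s_k)} .
\]
\end{proposition}

\begin{proof}
Number the columns so that $s_1\geq s_2\geq\dots>0$. Let $W$ have columns $w_j=s_j^{-1/2}1_{F_j}$. For $\lambda>0$ put $S_j=\sum_{k\leq j}w_kw_k^*$ and $\rho_j=(\lambda^2+S_j)^{-1}$, and write $W=A+B$ with
\[
Ae_j=\lambda^2\rho_jw_j,\qquad Be_j=S_j\rho_jw_j .
\]
The Sherman--Morrison formula gives
\[
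\rho_{j-1}-\rho_j=(1+\langle\rho_{j-1}w_j,w_j\rangle)\,\rho_jw_jw_j^*\rho_j\geq\rho_jw_jw_j^*\rho_j .
\]
Summing over $j$, we get $AA^*\leq\lambda^4\rho_0=\lambda^2$. Since $t^2/(\lambda^2+t)^2\leq t/(4\lambda^2)$ for $t\geq0$, we also have
\begin{equation}\label{eq:Bsmall}
\sum_js_j\|Be_j\|^2\leq\frac1{4\lambda^2}\sum_js_j\langle S_jw_j,w_j\rangle=\frac1{4\lambda^2}\sum_{k\leq j}\frac{|F_j\cap F_k|^2}{s_k}\leq\frac Q{4\lambda^2}.
\end{equation}

At the specified positions $B=-A$, so $\beta(B)\leq\lambda$. Let $\widetilde B$ be the completion of $B$ given by Theorem \ref{thm:columns}. Then $W=(A+\widetilde B)+(B-\widetilde B)$. The first term has norm at most $3\kc\lambda$. The second is supported on $F$, and its $j$-th column has norm at most $3\kc\|Be_j\|$. Take $x=(1,\dots,1)$ and $y_j=\sqrt{s_j}$. Using \eqref{eq:Bsmall},
\[
|F|=\langle Wy,x\rangle\leq3\kc\Big(\lambda\sqrt{n|F|}+\sum_js_j\|Be_j\|\Big)\leq3\kc\sqrt{|F|}\Big(\lambda\sqrt n+\frac{\sqrt Q}{2\lambda}\Big).
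\]
The best choice of $\lambda$ gives $\sqrt{|F|}\leq3\sqrt2\,\kc\,(nQ)^{1/4}$.
\end{proof}

\begin{corollary}\label{cor:trees}
We have $\kc(B_h)\geq\frac16(h+1)^{1/4}$, and $\kappa(B_h)\to\infty$ as $h\to\infty$.
\end{corollary}

\begin{proof}
Here $|F|=(h+1)n$. The sets $F_j$ and $F_k$ meet only when one word is a prefix of the other. If $k$ is a prefix of $j$ and has $m$ letters fewer, the corresponding term of $Q$ is $2^{-m}s_j$. Hence $Q\leq3|F|$ and $h+1\leq972\,\kc(B_h)^4$.

A block matrix on $B_h$ with blocks of size at most $m$ is a scalar matrix, with the same $d$ and $\beta$, on the pattern in which each row and column is repeated $m$ times. It suffices to find this pattern inside some $B_H$. For $v=\epsilon_1\cdots\epsilon_k$ put $v'=0^m\epsilon_1\cdots0^m\epsilon_k$. Represent the column $v$ by the words $v'0^a$, $0\leq a<m$, and the row $w$ by the words $w'0^mu$, where $u$ runs over $m$ distinct words of length $m$. Then $v'0^a$ is a prefix of $w'0^mu$ exactly when $v$ is a prefix of $w$.
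\end{proof}

\section{Characterizations of the patterns with bounded constant}\label{sec:characterization}

Let $\tau(P)$ be the largest $h$ such that $B_h$ or its transpose is a subpattern of $P$, with $\tau(P)=0$ if there are no free positions. For the inductions we need trees that mix the two orientations.

\begin{definition}
A \emph{$0$-tree} is a set $\{i,j\}\subseteq R\sqcup C$ with $(i,j)$ free. An \emph{$h$-fork} is a union of two disjoint $h$-trees with no free position between a row of one and a column of the other. An \emph{$(h+1)$-tree} consists of an $h$-fork and one more element, its \emph{root}. The root is a row that is free against all the columns of the fork, or a column that is free against all its rows.
\end{definition}

\begin{lemma}\label{lem:mixed}
A pattern $P$ contains no $(2\tau(P)+1)$-tree.
\end{lemma}

\begin{proof}
A $k$-tree in which the roots at all stages are columns is a copy of $B_k$. For an $h$-tree $X$, let $c(X)$ be the largest $k$ for which $X$ contains such a tree, and define $r(X)$ in the same way with rows. It is enough to show, by induction, that $c(X)+r(X)\geq h$. Let $X$ consist of $X_1$, $X_2$ and a root, say a column, and let $c(X_1)\leq c(X_2)$. Then $c(X)\geq c(X_1)+1$ and $r(X)\geq r(X_1)$.
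\end{proof}

\begin{proposition}\label{prop:width}
If $P$ has width two and contains no $h$-tree, then $\kc(P)\leq18h+7$.
\end{proposition}

\begin{proof}
After breaking ties in the two staircases, we may represent the rows and columns by a set $V$ of points $z=(x_z,y_z)$ of a finite square grid, no two with a common coordinate. A position $(p,q)$ is free if and only if $p<q$, that is, $x_p<x_q$ and $y_p<y_q$.

For grid points, write $z\nwof z'$ if $z$ is weakly northwest of $z'$, that is, $x_z\leq x_{z'}$ and $y_z\geq y_{z'}$. A subset $\Omega$ of the grid is a \emph{northwest set} if $z\nwof z'\in\Omega$ implies $z\in\Omega$. We use two observations about a row $p$, a column $q$ and such a set.
\begin{enumerate}[(a)]
\item If $p\in\Omega$ and $q\notin\Omega$, then $p<q$ if and only if $y_p<y_q$. If $q\in\Omega$ and $p\notin\Omega$, then $p<q$ if and only if $x_p<x_q$. In either case these positions form a staircase.
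\item If $p,q\in\Omega$ and $(x_q,y_p)\notin\Omega$, then $p<q$, since this point is northwest of neither $p$ nor $q$. The condition $(x_q,y_p)\notin\Omega$ defines a staircase, since it says that $x_q>\max\{x:(x,y_p)\in\Omega\}$.
\end{enumerate}

A \emph{strip} is a pair $(\Omega',\Omega)$ of northwest sets with $\Omega'\subseteq\Omega$. For $X\subseteq V$, let $\nw X$ and $\se X$ be the northwest and southeast corners of the smallest box containing $X$. We say that $X$ \emph{fits} in the strip if $\nw X\notin\Omega'$ and $\se X\in\Omega$. Consider all strips and all patterns $V\subseteq\Omega\setminus\Omega'$. Let $a(h)$ be the supremum of $\kc(V)$ when no $h$-tree of $V$ fits, let $a'(h)$ be the same supremum restricted to $\Omega'=\emptyset$, and let $b(h)$ be the supremum when no $h$-fork fits. We shall prove that
\[
a(h)\leq a'(h)+6,\qquad b(h)\leq a(h)+6,\qquad a'(h+1)\leq b(h)+6,\qquad a'(0)=1.
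\]
These give $a(h)\leq18h+7$, and hence the proposition.

\smallskip
\emph{Step 1: $a(h)\leq a'(h)+6$.} Put $V_0=\emptyset$. While $V_{m-1}\neq V$, let $V_m$ be the smallest initial segment of $V$ that strictly contains $V_{m-1}$, for the order of the first coordinate if $m$ is odd and of the second if $m$ is even. Give level $m$ to $L_m=V_m\setminus V_{m-1}$. The points of $L_m$ precede those of $L_{m+1}$ in one fixed coordinate, and those of all later levels in both. So Lemma \ref{lem:layers} applies, with the staircase $\ell(p)<\ell(q)$ in (ii).

It remains to see that $\kc(L_m)\leq a'(h)$, and we may assume that $|L_m|\geq2$. By minimality, the last point $v$ of $V_m$ lies in $V_{m-1}$. If $m$ is even, then $v\nwof\nw X$ for all $X\subseteq L_m$. As $v\notin\Omega'$, we get $\nw X\notin\Omega'$. Thus no $h$-tree of $L_m$ fits in $(\emptyset,\Omega)$. If $m$ is odd, we argue in the same way after exchanging the coordinates, which preserves $<$ and reverses $\nwof$.

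\smallskip
\emph{Step 2: $b(h)\leq a(h)+6$.} Suppose that no $h$-fork fits in $(\Omega',\Omega)$. Let
\[
\Omega''=\Omega'\cup\{z:\ z\nwof\nw X\text{ for some $h$-tree $X$ that fits in }(\Omega',\Omega)\}.
\]
This is a northwest set contained in $\Omega$, and by construction no $h$-tree fits in $(\Omega'',\Omega)$.

Suppose that an $h$-tree $X'$ fits in $(\Omega',\Omega'')$. Then $\se X'\nwof\nw X$ for an $h$-tree $X$ that fits in $(\Omega',\Omega)$. A common point of $X$ and $X'$ would equal $\se X'$, and so would belong to no free position of $X'$. This is impossible in a tree. Hence $X$ and $X'$ are disjoint and have no comparable points, and $X\cup X'$ is an $h$-fork that fits in $(\Omega',\Omega)$, a contradiction.

Both $V\cap\Omega''$ and $V\setminus\Omega''$ therefore have $\kc\leq a(h)$. By (a), Lemma \ref{lem:layers} applies to these two levels.

\smallskip
\emph{Step 3: $a'(0)=1$ and $a'(h+1)\leq b(h)+6$.} Let $V\subseteq\Omega$. Call a free position $(p,q)$ \emph{tight} if it fits in $(\emptyset,\Omega)$, that is, if $(x_q,y_p)\in\Omega$. By (b), the free positions that are not tight form a staircase. In particular, $a'(0)=1$.

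Now suppose that no $(h+1)$-tree fits. We define northwest sets $\emptyset=\Omega_0\subsetneq\Omega_1\subsetneq\cdots$, ending at $\Omega$, by
\[
\Omega_{m+1}=\Omega_m\cup\{z:\ z\nwof(x_q,y_p)\text{ for some tight }(p,q)\text{ with }(x_p,y_q)\in\Omega_m\}.
\]
If this rule adds nothing, we add instead one $\nwof$-minimal point of $\Omega\setminus\Omega_m$. Give level $m$ to $\Omega_m\setminus\Omega_{m-1}$. If $(p,q)$ is tight and $(x_p,y_q)$ has level $m$, then $(x_q,y_p)\in\Omega_{m+1}$. Both $p$ and $q$ lie between these corners for $\nwof$, so their levels are $m$ or $m+1$. This gives condition (ii) of Lemma \ref{lem:layers}, and (a) gives condition (i).

It remains to show that no $h$-fork $X$ fits in $(\Omega_m,\Omega_{m+1})$. This is clear if only one point was added. Otherwise, such a fork satisfies $\se X\nwof(x_q,y_p)$ for a tight $(p,q)$ with $(x_p,y_q)\in\Omega_m$. Thus $x_z\leq x_q$ and $y_z\geq y_p$ for all $z\in X$. Since $\nw X\notin\Omega_m$, this corner is not northwest of $(x_p,y_q)$. So either $x_z>x_p$ for all $z\in X$, or $y_z<y_q$ for all $z\in X$. In the first case $p<z$ for all $z\in X$, and in the second $z<q$ for all $z\in X$. Accordingly, $X\cup\{p\}$ or $X\cup\{q\}$ is an $(h+1)$-tree whose southeast corner is northwest of $(x_q,y_p)\in\Omega$. It fits in $(\emptyset,\Omega)$, a contradiction.
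\end{proof}

Call a pattern \emph{decomposable} if it is built from patterns of width two by parallel sums, series sums and joins. Subpatterns of decomposable patterns are decomposable.

\begin{theorem}\label{thm:main}
Every decomposable pattern $P$ satisfies
\[
\tfrac16(\tau(P)+1)^{1/4}\leq\kc(P)\leq73(\tau(P)+1)^2,
\]
and $\kc(P)\leq36\tau(P)+25$ if $P$ has width two. For a family of decomposable patterns, the following are equivalent:
\begin{enumerate}
\item $\kc$ is bounded on the family;
\item $\kappa$ is bounded on the family;
\item for some $h$, no member of the family contains $B_h$ or its transpose.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound and $(2)\Rightarrow(3)$ follow from Corollary \ref{cor:trees}, and $(1)\Rightarrow(2)$ is trivial. The bound in width two follows from Lemma \ref{lem:mixed} and Proposition \ref{prop:width}. We prove the general upper bound, which gives $(3)\Rightarrow(1)$.

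Let $f(h)$ be the supremum of $\kc$ over the decomposable patterns with no $h$-tree, and $g(h)$ the supremum over those with no $h$-fork. Then $f(0)=1$. We claim that
\begin{equation}\label{eq:recursion}
f(h+1)\leq\max\{g(h),18h+25\}+3,\qquad g(h)\leq f(h)+36h+52 .
\end{equation}

Let $P$ have no $(h+1)$-tree. By Lemma \ref{lem:blocks}, at the cost of adding $2$ we may assume that the bipartite graph of its free positions is connected. If $P$ has width two, then $\kc(P)\leq18h+25$. Otherwise it is obtained by one of the three operations from two nonempty decomposable patterns $P_1$ and $P_2$. There is a free position between them, say $(i,j)\in R_2\times C_1$. Then all of $R_2\times C_1$ is free, and the operation is not a join. The row $i$ is a root for any fork of $P_1$, and the column $j$ is a root for any fork of $P_2$. So neither contains an $h$-fork, and Theorem \ref{thm:series} gives $\kc(P)\leq g(h)+1$. This proves the first inequality.

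Now let $P$ have no $h$-fork, and fix a way of building it. At each join, one of the two terms contains no $h$-tree. Undo the operations starting from $P$. At a series or parallel sum, continue with both terms. At a join, mark a term with no $h$-tree and continue with the other one only. This produces disjoint marked subpatterns, each with $\kc\leq f(h)$.

Let $P'$ be obtained from $P$ by declaring all the positions inside each marked subpattern to be specified. A join with a fully specified pattern is the composition of two series sums, which add its rows and then its columns. So $P'$ is built by series and parallel sums from patterns with no positions and from patterns of width two with no $(h+1)$-tree. Theorem \ref{thm:series} and Proposition \ref{prop:width} give $\kc(P')\leq18h+26$.

Given $T$ on $P$, let $T'$ be obtained by setting the marked blocks equal to zero. If $I\times J$ is specified in $P'$, then Lemma \ref{lem:blocks}, applied to the subpattern $I\times J$ of $P$, gives $\|T'[I,J]\|\leq2\beta(T)$. Hence $T'$ has a completion relative to $P'$ of norm at most $(36h+52)\beta(T)$. Adding the direct sum of minimal completions of the marked blocks gives a completion of $T$, and proves the second inequality.

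By \eqref{eq:recursion}, $f(h+1)\leq f(h)+36h+55$, so $f(h)\leq18h^2+37h+1$. By Lemma \ref{lem:mixed} we may take $h=2\tau+1$, which gives $\kc(P)\leq72\tau^2+146\tau+56\leq73(\tau+1)^2$.
\end{proof}

We turn to patterns without large free rectangles. Define the \emph{density}
\[
\delta(P)=\max_{I,J}\frac{|F\cap(I\times J)|}{|I|+|J|}.
\]
By \cite{DD}, the set $F$ is the union of a set $F'$ with at most $\lceil\delta\rceil$ positions in each row and a set $F''$ with at most $\lceil\delta\rceil$ positions in each column. The infinite sets of finite density are the Schur bounded patterns of \cite{DD}, and their hyperreflexivity is \cite[Proposition 3.14]{ELT}. The lower bound in the next theorem is a converse.

\begin{theorem}\label{thm:sparse}
Every block matrix on a pattern $P$ satisfies $\|T_0\|\leq\mathrm e\,(\delta(P)+2)\beta(T)$. If $F$ contains no $t\times t$ rectangle, where $t\geq2$, then
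\[
\frac{\delta(P)^{1/(4t)}}{11\,t^{1/4}}\leq\kc(P)\leq\mathrm e\,(\delta(P)+2).
\]
\end{theorem}

\begin{proof}
Let $k=\lceil\delta\rceil$, and select each row and each column independently with probability $1/(k+1)$. Let $I$ be the set of selected rows $i$ such that no $j$ with $(i,j)\in F'$ is selected. Let $J$ be the set of selected columns $j$ such that no $i$ with $(i,j)\in F''$ is selected. The events $i\in I$ and $j\in J$ have probability at least $1/(\mathrm e(k+1))$. They are disjoint if $(i,j)$ is free, and independent otherwise. Lemma \ref{lem:average}, with $\Lambda$ the set of specified positions, gives the bound for $\|T_0\|$.

For the lower bound we may assume that $\delta\geq1$. Restrict to a subpattern $I\times J$ that attains $\delta$, transposing if necessary so that $|I|\geq|J|$. By maximality, every row has at least $\delta$ free positions. There are at most $2\delta|I|$ in all, so at least half of the rows have at most $4\delta$. Keep only these $n\geq|J|/2$ rows, and then discard the columns with $s_j<\delta/4$. This last step removes at most $\delta n/2$ free positions, so the resulting pattern has $|F|\geq\delta n/2$.

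Let $F^i$ be the set of columns that are free in row $i$. Then
\[
Q\leq\sum_k\frac1{s_k}\sum_j|F_j\cap F_k|^2=\sum_{(i,k)\in F}\frac{|F\cap(F_k\times F^i)|}{s_k}.
\]
By the K\H ov\'ari--S\'os--Tur\'an theorem \cite{KST}, a subset of an $s\times m$ rectangle that contains no $t\times t$ rectangle has at most $(t-1)^{1/t}sm^{1-1/t}+(t-1)m$ elements. Since $|F^i|\leq4\delta$ and $s_k\geq\delta/4$,
\[
Q\leq|F|\,(8\delta^{1-1/t}+16t)\leq20t\,\delta^{1-1/t}|F| .
\]
Proposition \ref{prop:cycles} now gives $\delta/2\leq6480\,t\,\kc^4\,\delta^{1-1/t}$, and $12960<11^4$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\begin{example}\label{ex:lines}
The bound for $\kc$ in Theorem \ref{thm:main} does not extend to intersections of four staircases. Take as rows the points of $\{1,\dots,N\}^N$ and as columns the axis-parallel lines, a position being free when the point lies on the line. A line in direction $k$ is obtained by fixing the first $k-1$ and the last $N-k$ coordinates. The first condition defines an interval in the lexicographic order, and the second an interval in the lexicographic order read from the right. So $F$ is an intersection of four staircases. It contains no $2\times2$ rectangle, and therefore $\tau\leq1$. But $\delta\geq N/2$, so $\kc\to\infty$ by Theorem \ref{thm:sparse}.
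\end{example}

\subsection{Patterns of graphs}

As in \cite{BV}, a graph $G$ defines a symmetric pattern $P(G)$ in which the edges are specified, and the non-edges and the diagonal are free. Let $\calW$ be the corresponding space of Hermitian matrices. A \emph{cograph} is a graph built from single vertices by disjoint unions and joins. It is \emph{trivially perfect} if the joins can be taken with one vertex at a time. These are the comparability graphs of rooted forests, and they correspond to nested block arrow matrices.

\begin{corollary}\label{cor:graphs}
\begin{enumerate}
\item If $G$ is trivially perfect, then $\kc(P(G))\leq3$. If the diagonal is also specified, the constant is at most $3/2$.
\item Let $\mathcal G$ be a family of graphs, each of which is a cograph or the complement of an interval graph. There is a constant $K$ such that $\dist(A_0,\calW)\leq K\beta(A_0)$ for all $G\in\mathcal G$ and all Hermitian $A_0$ if and only if $\tau(P(G))$ is bounded on $\mathcal G$.
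\item Let $\mathcal G$ be a family of graphs whose complements have no subgraph $K_{t,t}$. Then $\kc(P(G))$ is bounded on $\mathcal G$ if and only if the subgraphs of these complements have bounded average degree.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) With the diagonal specified, a disjoint union is a parallel sum and the join with one vertex is two series sums. So the pattern is series-parallel. If the diagonal is free, set it equal to zero and regard it as specified. By Lemma \ref{lem:blocks}, this at most doubles $\beta$.

(2) The pattern of a cograph is built from $1\times1$ patterns by parallel sums and joins. If the complement of $G$ is the intersection graph of the intervals $[a_i,b_i]$, then $(i,j)$ is free exactly when $a_i\leq b_j$ and $a_j\leq b_i$, so $P(G)$ has width two. Apply Theorem \ref{thm:main} and Remark \ref{rem:hermitian}.

(3) The free positions contain no $2t\times2t$ rectangle. If $\Delta$ is the largest average degree of a subgraph of the complement, then $(\Delta+1)/2\leq\delta\leq\Delta+1$. Apply Theorem \ref{thm:sparse}.
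\end{proof}

For instance, the minimal completion of the adjacency matrix of a trivially perfect graph has norm between $b$ and $3b$, where $b$ is the maximum of $\sqrt{mk}$ over its subgraphs $K_{m,k}$.

\subsection{Algebras of width two}

Let $\calN_1$ and $\calN_2$ be commuting nests of projections on a Hilbert space. The algebra $\calA=\Alg\calN_1\cap\Alg\calN_2$ of the operators that leave both invariant is called a CSL algebra of width two. It is \emph{hyperreflexive} with constant $K$ if, for all bounded $T$,
\[
\dist(T,\calA)\leq K\alpha(T),\qquad\text{where}\quad\alpha(T)=\sup_{\|x\|=1}\dist(Tx,\calA x).
\]
Let $\calM_k\subseteq\calN_k$ be finite subnests containing $0$ and $1$, with atoms $(E_s)$ and $(E'_t)$ in increasing order. They define a pattern of width two. Its rows and its columns are the pairs $(s,t)$ with $E_sE'_t\neq0$, and $((s,t),(s',t'))$ is free when $s\leq s'$ and $t\leq t'$. Let $\tau(\calN_1,\calN_2)$ be the supremum of $\tau$ over these patterns.

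\begin{corollary}\label{cor:csl}
The algebra $\calA$ is hyperreflexive if and only if $\tau=\tau(\calN_1,\calN_2)$ is finite. In that case one can take $K=36\tau+25$.
\end{corollary}

\begin{proof}
Let $\tau$ be finite. The algebra $\Alg\calM_1\cap\Alg\calM_2$ consists of the block operators supported on the free positions. The compression to a specified rectangle annihilates $\calA$, so $\beta(T)\leq\alpha(T)$. The inequality $d\leq\kc\beta$ extends to infinite dimensional blocks, by compressing to finite dimensional subspaces and taking a weak$^*$ limit. By Theorem \ref{thm:main}, the closed ball with center $T$ and radius $(36\tau+25)\alpha(T)$ meets every $\Alg\calM_1\cap\Alg\calM_2$. These algebras form a decreasing net of weak$^*$ closed sets with intersection $\calA$. By compactness, the ball meets $\calA$.

Let $\tau$ be infinite, and fix $h$. Passing to adjoints if necessary, one of the patterns contains $B_{2h+3}$. The rows of this copy are pairwise incomparable pairs $(s,t)$, because each is free against a column against which no other is. In particular, no two of them share a coordinate. Keep the columns given by words of length at most $h$. At most $2^{h+2}$ rows share a coordinate with one of these columns, while each word of length $h$ is a prefix of $2^{h+3}$ rows. We can therefore choose a copy of $B_h$ in which every free position has $s<s'$ and $t<t'$. For such a position, every operator from the range of $E_{s'}E'_{t'}$ to that of $E_sE'_t$ belongs to $\calA$.

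Choose a unit vector in the range of each of these projections, and use them to regard scalar matrices $T$ on $B_h$ as operators. The compression of an element of $\calA$ to these vectors is supported on the free positions, so $\dist(T,\calA)\geq d(T)$. Conversely, $\calA$ contains every matrix supported on the free positions. Given $x$, let $J$ be the set of columns in which it has a nonzero coordinate. A suitable such matrix, applied to $x$, cancels the coordinates of $Tx$ in all the rows that have a free position in $J$. The remaining rows form a specified rectangle with $J$, so $\alpha(T)\leq\beta(T)$. Any constant $K$ for $\calA$ therefore satisfies $K\geq\kappa(B_h)$ for all $h$, which contradicts Corollary \ref{cor:trees}.
\end{proof}

\end{document}
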